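\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}#2}}\end{center}}

\title{Complexity of Star-Convex Optimization with a Limited Number of
Objective-Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective-function-free algorithms never compute the function they minimize,
while standard algorithms compute it at every iteration. The whole range between
these extremes is analyzed for star-convex functions whose $p$-th derivative is
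$L$-Lipschitz and whose minimizer is within distance $R$ of the starting point.
The smallest error that a deterministic algorithm can guarantee in all
dimensions, using $k$ evaluations of the derivatives and $q\le k$ function
values, is shown to be $LR^{p+1}k^{-p}(q+1)^{-(p+1)/2}$ for the objective and
$LR^pk^{-p}(q+1)^{-p/2}$ for the gradient norm, up to logarithmic factors and for
every $p\ge1$. For first-order methods, the accuracy is thus governed by the
product of the two evaluation counts. The upper bounds are attained by a new
trust-region method which only occasionally checks its progress. The lower bounds
remain valid when derivatives of all orders are available.
\end{abstract}

\section{Introduction}

This paper asks how much a value of the objective function is worth to a
minimization algorithm that already has access to derivatives. The question
arises from the study of Objective-Function-Free Optimization (OFFO) methods, such
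as Adagrad \cite{DHS}. Gratton, Jerad and Toint \cite{GJT} proved that a class of
deterministic OFFO trust-region methods reduces the gradient of a smooth nonconvex
function at the same rate as steepest descent with a linesearch. They concluded
that function values do not improve the order of convergence. For their class of
problems this conclusion is final, since no algorithm has a better
dimension-independent order \cite{CDHS}. It also holds for smooth convex problems,
where the optimal order $k^{-(3p+1)/2}$ of methods using $p$ derivatives
\cite{ASS} is attained without function values \cite{MS,KG}.

Function values are nevertheless known to matter elsewhere. They reduce the cost
of finding stationary points in dimension one \cite{CBS}, they are indispensable
to deterministic nonsmooth nonconvex optimization \cite{JKLSZ}, and they affect
the complexity class of computing KKT points on a square \cite{True}. These
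results compare algorithms using no value with algorithms using as many as they
wish. They do not say what a given number of values can achieve.

We answer this quantitative question for star-convex functions, a standard class
between the convex and the general ones. Nesterov and Polyak \cite{NP} showed that
cubic regularization minimizes such functions at the rate $k^{-2}$. Among
first-order methods, gradient descent has the rate $k^{-1}$, which Hinder, Sidford
and Sohoni \cite{HSS} improved to a nearly optimal $k^{-2}\log^2k$ by a bisection
on function values at every iteration. Whether such a search is needed is
discussed in \cite{WW,HADR}. The first of these papers avoids it by randomization,
and the second by restricting negative curvature.

Our purpose is to show that, for deterministic algorithms using $k$ evaluations of
the derivatives and $q\le k$ function values, the best dimension-independent
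guarantees are
\begin{equation}\label{law}
f(x)-f_*\approx\frac{LR^{p+1}}{k^p\,(q+1)^{(p+1)/2}}
\qquad\mbox{and}\qquad
\|\nabla f(x)\|\approx\frac{LR^{p}}{k^p\,(q+1)^{p/2}},
\end{equation}
up to powers of $\log k$. Here $L$ is the Lipschitz constant of the $p$-th
derivative and $R$ bounds the initial distance to the minimizer. We proceed as
follows.
\begin{enumerate}
\item We describe a trust-region method that performs long blocks of OFFO steps
and tests each block with one function value (Section~\ref{s-method}). A failed
test is converted, at logarithmic cost, into information on the position of the
minimizer.
\item We prove that this method achieves \eqref{law} for all $p$, $k$ and $q$
(Section~\ref{s-upper}).
\item We prove that no deterministic algorithm improves on \eqref{law} by more
than a constant factor if $p\ge2$, or a squared logarithm if $p=1$
(Section~\ref{s-lower}).
\end{enumerate}

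\noindent\textbf{Notations.} The Euclidean norm and the tensor norms it induces
are denoted by $\|\cdot\|$, and $B(c,\Delta)$ is the closed ball of centre $c$ and
radius $\Delta$. We write $g=\nabla f$, and $T_c$ for the Taylor polynomial of
degree $p$ of $f$ at $c$. Constants hidden in $\cO(\cdot)$ depend on $p$ only.

\section{An anchored trust-region method}\label{s-method}

We consider the minimization of $f:\R^n\to\R$ from a starting point $x_0$. An
integer $p\ge1$ and constants $L,R>0$ are given, and we assume that
\begin{description}
\item[AS.1:] $f$ is $p$ times continuously differentiable;
\item[AS.2:] $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$;
\item[AS.3:] $f$ is star-convex about a global minimizer $x_*\in B(x_0,R)$, that
is, with $f_*=f(x_*)$,
\[
f((1-t)x+tx_*)\le(1-t)f(x)+tf_*\qquad(x\in\R^n,\ t\in[0,1]).
\]
\end{description}
AS.2 implies that
\begin{equation}\label{taylor}
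|f(x)-T_c(x)|\le\tfrac12L\|x-c\|^{p+1},\qquad
\|g(x)-\nabla T_c(x)\|\le L\|x-c\|^p .
\end{equation}
Star-convexity says that $(f(x_*+ts)-f_*)/t$ is nondecreasing in $t>0$ for every
$s$, and is therefore equivalent to
\begin{equation}\label{star}
g(x)^T(x-x_*)\ge f(x)-f_*\qquad(x\in\R^n).
\end{equation}

A \emph{call} at $x$ returns the derivatives of $f$ of orders $1$ to $p$ at $x$.
A \emph{value call} returns $f(x)$ in addition. A \emph{$(k,q)$-algorithm} is any
deterministic procedure that makes at most $k$ calls, at most $q$ of which are
value calls, and then outputs a point. The location and type of each call may
depend arbitrarily on the previous answers and on $n$, $p$, $L$, $R$, $k$ and $q$.

Let $\TR(c,\Delta)$ be a global minimizer of $T_c$ in $B(c,\Delta)$. Computing it
requires one call and no function value. By \eqref{taylor},
\begin{equation}\label{tr}
f(\TR(c,\Delta))\le\min_{B(c,\Delta)}f+L\Delta^{p+1}.
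\end{equation}
We first recall what these steps achieve by themselves. The iteration and its
analysis are essentially those of the contracting-point method of Doikov and
Nesterov \cite{DN}.

\begin{lemma}\label{l-free}
Suppose that AS.1--AS.3 hold. Let $y_0=x_0$ and
\begin{equation}\label{free}
y_{j+1}=\TR\big(y_j+\tau_j(x_0-y_j),\,\tau_jR\big),\qquad\tau_j=\frac{p+1}{j+p+1}.
\end{equation}
Then $y_j\in B(x_0,R)$ and $f(y_j)-f_*\le(p+1)^{p+1}LR^{p+1}/j^p$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The trust region in \eqref{free} is $(1-\tau_j)y_j+\tau_jB(x_0,R)$. It lies in
$B(x_0,R)$ by induction and contains $(1-\tau_j)y_j+\tau_jx_*$. Writing
$e_j=f(y_j)-f_*$, we obtain from \eqref{tr} and AS.3 that
$e_{j+1}\le(1-\tau_j)e_j+L(\tau_jR)^{p+1}$. The numbers
$\alpha_j=j(j+1)\cdots(j+p)$ satisfy $\alpha_{j+1}(1-\tau_j)=\alpha_j$ and
$\alpha_{j+1}\tau_j^{p+1}\le(p+1)^{p+1}$. Hence
$\alpha_je_j\le j(p+1)^{p+1}LR^{p+1}$, and $\alpha_j\ge j^{p+1}$.
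\end{proof}

To go faster, we replace $B(x_0,R)$ by a much smaller ball around an
\emph{anchor} $z$. This ball need not contain $x_*$, so a step may fail to
decrease $f$. A failure shows, however, that $f$ is large on an entire trust
region. The multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}
then asserts that there is a single point at which no direction of the
corresponding cone is a good descent direction. The following procedure finds such
a point with few calls.

\algo{Algorithm 2.1: \textsf{CUT}$(y,d,\Delta,\kappa)$}{
\begin{description}
\item[Step 0: Initialization.] A value call has been made at $y$. Set $u=y$, $h=1$
and $\beta=L\Delta^{p+1}$.
\item[Step 1: Halving.] While $h>\kappa^{-2}$: replace $h$ by $h/2$, compute
$v=\TR(u+hd,h\Delta)$, make a value call at $v$, and replace $u$ by $v$ if
$f(v)<f(u)-(3-2h)h\beta$.
\item[Step 2: Output.] Let $(t,w)$ minimize $T_u(w)+5\beta t$ subject to
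$0\le t\le h$ and $w\in B(u+td,t\Delta)$. Make a value call at $w$ and return $w$.
\end{description}}

\begin{lemma}\label{l-cut}
Suppose that AS.1 and AS.2 hold, that $\|d\|+\Delta\le\kappa\Delta$, and that
$f\ge f(y)-2\beta$ on $B(y+d,\Delta)$. Then \textsf{CUT} makes
$2\lceil2\log_2\kappa\rceil+1$ calls, all in the set
$\{y+t(d+s):0\le t\le1,\ \|s\|\le\Delta\}$, and its output satisfies
\begin{equation}\label{cut}
g(w)^Td\ge\Delta\|g(w)\|-6\beta .
\end{equation}
\end{lemma}

\begin{proof}
We claim that, initially and after each pass in Step~1,
\begin{equation}\label{inv}
f\ge f(u)-(3-h)h\beta\quad\mbox{on } B(u+hd,h\Delta).
\end{equation}
This is our assumption when $h=1$. Once $h$ has been halved, we know that
$f\ge f(u)-2(3-2h)h\beta$ on $B(u+2hd,2h\Delta)$. This ball contains
$B(v+hd,h\Delta)$, so that \eqref{inv} follows from the test in Step~1 if $u$ is
replaced by $v$. If $u$ is kept, \eqref{tr} gives, on $B(u+hd,h\Delta)$,
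\[
f\ge f(v)-h^{p+1}\beta\ge f(u)-(3-2h)h\beta-h^2\beta,
\]
which is again \eqref{inv}. The same induction shows that
$u\in B(y+t'd,t'\Delta)$ for some $t'\in[0,1-h]$, which gives the location of the
calls. There are $\lceil2\log_2\kappa\rceil$ passes, with two calls each.

In Step~2 we have $h^p\kappa^{p+1}\le1$, and every feasible $w$ is within
$h\kappa\Delta$ of $u$. Thus \eqref{taylor} yields
\begin{equation}\label{acc}
|f(w)-T_u(w)|\le h\beta,\qquad\|g(w)-\nabla T_u(w)\|\le\frac{\beta}{\kappa\Delta}.
\end{equation}
By \eqref{inv} and \eqref{acc}, the objective of Step~2 is at least $f(u)+h\beta$
when $t=h$, whereas it equals $f(u)$ at $(0,u)$. The minimizer therefore has
$t<h$. For $\|s\|\le\Delta$ and small $\sigma>0$, the pair
$(t+\sigma,w+\sigma(d+s))$ is then feasible, whence
$\nabla T_u(w)^T(d+s)\ge-5\beta$. Using \eqref{acc} we deduce that
$g(w)^T(d+s)\ge-6\beta$, and \eqref{cut} follows by minimizing over $s$.
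\end{proof}

We may now state the method, which we call \textsf{ATR} for Anchored Trust Region.

\algo{Algorithm 2.2: \textsf{ATR}}{
\begin{description}
\item[Step 0: Initialization.] An integer $m\ge24$ and a power of two
$\bar Q\ge2$ are given. Let $y$ be the result of $(p+1)m$ iterations of
\eqref{free}. Make a value call at $y$ and set $Q=2$.
\item[Step 1: Start a phase.] Set $z=x_0$,
\[
\tau=\frac{6}{mQ},\qquad\Delta=\frac{\tau R}{\sqrt Q},\qquad\beta=L\Delta^{p+1}.
\]
\item[Step 2: Blocks.] Repeat the following $(4^p+4)Q$ times.
\begin{itemize}
\item[(a)] Set $y_0=y$ and $y_{i+1}=\TR(y_i+\tau(z-y_i),\Delta)$ for $0\le i<m$.
Make a value call at $y_m$.
\item[(b)] If $f(y_m)\le f(y_0)-m\beta$, the block is \emph{successful}: replace
$y$ by $y_m$.
\item[(c)] Otherwise find, by bisection on the sequence $f(y_i)+i\beta$, an index
$i$ such that $f(y_{i+1})>f(y_i)-\beta$, and compute
$w=\textsf{CUT}(y_i,\tau(z-y_i),\Delta,4\sqrt Q)$. If $g(w)=0$, return $w$.
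Otherwise replace $z$ by the projection onto $B(x_0,R)$ of
\[
z-\frac{R}{2\sqrt Q}\,\frac{g(w)}{\|g(w)\|}.
\]
\end{itemize}
\item[Step 3: End the phase.] Replace $y$ by the point with the lowest function
value computed so far. If $Q=\bar Q$, return $y$. Otherwise double $Q$ and go to
Step~1.
\end{description}}

\noindent A few comments are in order.
\begin{enumerate}
\item Step~2(b) is the usual acceptance test of trust-region methods, applied once
every $m$ steps. A rejection moves the anchor and leaves the radius unchanged.
\item For $p=1$, $\TR$ is a normalized gradient step and Step~2 of \textsf{CUT}
returns $w=u$. For $p=2$, $\TR$ is the standard trust-region subproblem. For
$p\ge3$ the polynomial subproblems may be hard to solve. They involve no call, and
only calls are counted in this paper.
\end{enumerate}

\section{The global rate of convergence of \textsf{ATR}}\label{s-upper}

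Every block makes progress, either on the objective or on the distance from the
anchor to the minimizer. The next lemma quantifies this.

\begin{lemma}\label{l-atr}
Suppose that AS.1--AS.3 hold. Then the output $y$ of \textsf{ATR} satisfies
\[
f(y)-f_*\le\frac{6^{p+1}LR^{p+1}}{(m\bar Q)^p\,\bar Q^{(p+1)/2}}.
\]
For some $\kappa_1\ge1$ depending only on $p$, the algorithm makes at most
$\kappa_1\bar Q(m+\log_2\bar Q)$ calls, of which at most
$\kappa_1\bar Q\log_2(m\bar Q)$ are value calls.
\end{lemma}

\begin{proof}
If $y_i\in B(x_0,2R)$, $d=\tau(z-y_i)$, $\|s\|\le\Delta$ and $t\in[0,1]$, then
\[
y_i+t(d+s)=(1-t\tau)y_i+t\tau(z+s/\tau)\in B(x_0,2R),
\]
and $\|d\|+\Delta\le3\tau R+\Delta\le4\sqrt Q\Delta$. In Step~2(c), \eqref{tr}
also gives $f\ge f(y_{i+1})-\beta>f(y_i)-2\beta$ on $B(y_i+d,\Delta)$. By
induction, Lemma~\ref{l-cut} applies at each use of \textsf{CUT} and all calls are
in $B(x_0,2R)$. There are at most $2(4^p+4)\bar Q$ blocks, each using $m$ calls
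without value and $\cO(\log(m\bar Q))$ other calls. This proves the second
statement.

A point with $g(w)=0$ is optimal by \eqref{star}, so we may assume that none is
met. Define
\[
\epsilon_Q=\frac{6^{p+1}LR^{p+1}}{m^pQ^{(3p+1)/2}},
\]
and note that $\epsilon_Q=mQ\beta=6\beta/\tau$ during the phase with parameter
$Q$. Lemma~\ref{l-free} gives $f(y)-f_*\le\epsilon_1$ after Step~0. Since
$\epsilon_{Q/2}\le4^p\epsilon_Q$, it suffices to show that a phase starting with
$f(y)-f_*\le4^p\epsilon_Q$ ends with $f(y)-f_*\le\epsilon_Q$.

Suppose that it does not, so that all computed values exceed $f_*+\epsilon_Q$. A
successful block decreases $f(y)$ by at least $\epsilon_Q/Q$, and so there are
fewer than $4^pQ$ of them. In an unsuccessful block, write $w=y_i+t(d+s)$ as in
Lemma~\ref{l-cut}. Because $\tau\le\frac14$,
\[
z-w=\frac{1-t\tau}{\tau}\,(d-s')\quad\mbox{with}\quad
s'=\frac{t\tau s}{1-t\tau},\qquad\|s'\|\le\frac\Delta3 .
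\]
Hence \eqref{cut} gives
\[
g(w)^T(z-w)\ge\frac{1-t\tau}{\tau}\Big(\frac23\Delta\|g(w)\|-6\beta\Big)
\ge\frac{R}{2\sqrt Q}\|g(w)\|-\epsilon_Q .
\]
By \eqref{star}, $g(w)^T(w-x_*)>\epsilon_Q$, and therefore
$g(w)^T(z-x_*)>R\|g(w)\|/(2\sqrt Q)$. As the projection does not increase the
distance to $x_*$, the update of $z$ decreases $\|z-x_*\|^2$ by more than
$R^2/(4Q)$. There are thus fewer than $4Q$ unsuccessful blocks, contradicting the
fact that the phase has $(4^p+4)Q$ blocks.
\end{proof}

We are now ready for our first main result.

\begin{theorem}\label{t-upper}
Let $k\ge4$, $0\le q\le k$ and $\Lambda=\log_2(2k)$. There is a $(k,q)$-algorithm
whose output $x$ satisfies, for every $n$ and every $f$ obeying AS.1--AS.3,
\[
f(x)-f_*=\cO\left(\frac{\Lambda^{(p+1)/2}LR^{p+1}}{k^p(q+1)^{(p+1)/2}}\right)
\qquad\mbox{and}\qquad
\|g(x)\|=\cO\left(\frac{\Lambda^{p/2}LR^{p}}{k^p(q+1)^{p/2}}\right).
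\]
\end{theorem}

\begin{proof}
We first obtain the bound on $f$, for any $k\ge1$. If $q<100\kappa_1\Lambda$, it
is given by $k$ iterations of \eqref{free}. Otherwise let $\bar Q$ be the largest
power of two not exceeding $q/(50\kappa_1\Lambda)$, and let
$m=\lfloor k/(2\kappa_1\bar Q)\rfloor$. Then $\bar Q\ge2$ and $m\ge25$. By
Lemma~\ref{l-atr}, \textsf{ATR} makes at most $k/2+q/50\le k$ calls and at most
$q/50$ value calls. The bound follows from $m\bar Q\ge k/(4\kappa_1)$ and
$\bar Q\ge q/(100\kappa_1\Lambda)$.

To obtain both bounds, apply this construction with $\lfloor k/2\rfloor$ calls and
$\min[q,\lfloor k/2\rfloor]$ values. This yields a point $u_0$ whose error
$\epsilon=f(u_0)-f_*$ satisfies the first bound. Then perform
$j=\lfloor k/2\rfloor-1$ regularization steps \cite{BGMST}, in which
$u_{i+1}=u_i+s_i$ and $s_i$ minimizes $T_{u_i}(u_i+s)+L\|s\|^{p+1}$. By
\eqref{taylor},
\[
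f(u_{i+1})\le f(u_i)-\tfrac12L\|s_i\|^{p+1},\qquad
\|g(u_{i+1})\|\le(p+2)L\|s_i\|^p .
\]
Some step has $\|s_i\|^{p+1}\le2\epsilon/(Lj)$. The point with the smallest
gradient among $u_1,\dots,u_j$, found with $j+1$ calls, thus satisfies both
bounds.
\end{proof}

\section{The rate is essentially sharp for all deterministic algorithms}
\label{s-lower}

Our example combines two known devices. One is to reveal a single new orthogonal
direction at each call \cite{NY,CDHS}. The other, used in dimension one in
\cite{CBS}, is to report a fixed slope at the points called and to decide only
later what happens between them. A coordinate can sustain the second device for
many calls only if it is long, and long coordinates increase $R$. We therefore use
coordinates of all dyadic lifetimes, scheduled like the digits of a binary
counter. When a coordinate expires, a new one provides descent wherever the old
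ones do not. A value call forces all current coordinates to expire.

\subsection{The construction}

Let $E\ge1$ and $J\ge1$ be integers, $M=2^J$ and $N=EM$. The integers $0,\dots,N$
are called \emph{nodes}, and the sets $\{jM,\dots,(j+1)M-1\}$ are called
\emph{epochs}. The \emph{level} $\ell_v$ of node $v$ is the largest $\ell\le J$
such that $2^\ell$ divides $v$. We set $m_v=2^{\ell_v}$ and, for $v<N$, define the
lifetime $I_v=\{v,\dots,v+m_v-1\}$, which lies in the epoch of $v$. We also define
the sets of nodes
\begin{gather*}
\cP_v=\{u:u<v<u+m_u\},\qquad
\cF_v=\{u:\ell_u<J,\ u-m_u<v<u\},\\
\cC_v=\{u:u+m_u=v\}.
\end{gather*}
Note that $\cP_N$ and $\cF_N$ are empty.

\begin{lemma}\label{l-nodes}
\begin{itemize}
\item[(i)] $\cP_v$ and $\cF_v$ lie in the epoch of $v$ and consist of nodes of
distinct levels larger than $\ell_v$. Every $u\in\cF_v$ satisfies $u\ge v+m_v$.
The set $\cC_v$ lies in the epoch of $v-1$ and consists of nodes of distinct
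levels at most $\ell_v$.
\item[(ii)] If $v>0$ is even, then $v-1\in\cC_v$ and $m_{v-1}=1$. Otherwise
$\cC_v=\emptyset$. If $v$ is odd, then $v-1\in\cP_v$.
\item[(iii)] If $u\in\cC_v$, then $\cP_u\subseteq\cP_v\cup\{u'\in\cC_v:u'<u\}$ and
$\cF_u\subseteq\cF_v\cup\{v\}$.
\item[(iv)] If $v<v'$ have the same level and epoch, then
$\cF_v\cap\cP_{v'}\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
If $0<|u-v|<m_u$, then $m_u$ does not divide $v$, so $m_v<m_u$ and $m_v$ divides
$u$. A member $u$ of any of the three sets is the multiple of $m_u$ immediately
below, or immediately above, $v$. This gives (i). Item (ii) follows from
$M\ge2$ by parity. For (iii), let $u'\in\cP_u$. Then $u'+m_{u'}$ is a multiple of
$m_u$ exceeding $u$, hence at least $v$, so $u'\in\cC_v\cup\cP_v$. If
$u'\in\cF_u$, then $u'\ge v$ by (i), and $u'-m_{u'}<v$. For (iv), the interval
$[v,v']$ contains a multiple of $2m_v$ and no multiple of $M$. A node $u$ of
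largest level in it thus has $v<u<v'$ and $\ell_u<J$. The numbers $u\pm m_u$ have
larger level and so lie outside $[v,v']$.
\end{proof}

Set $\nu=1$ if $p=1$ and $\nu=\frac78$ if $p\ge2$, and define
\[
\delta=2^{-20},\qquad\Gamma=\sum_{j=0}^J2^{(\nu-1)j},\qquad
r_v=\frac{\delta\,2^{\nu(J-\ell_v)}}{N\Gamma},\qquad d_v=r_v^{-p/(p+1)}.
\]
Thus $\Gamma=J+1$ if $p=1$, and $\Gamma\le13$ otherwise. Since
$\Gamma\ge(J+1)2^{(\nu-1)J}$, we have $r_v\le\delta/(J+1)$. The number $d_v$ will
be the length of coordinate $v$. At most $E2^j$ nodes $v<N$ have level $J-j$, and
$1-2\nu p/(p+1)\le\nu-1$. Therefore
\begin{equation}\label{radius}
R_0^2:=\sum_{v=0}^Nd_v^2\le2E\Gamma d_N^2,\qquad
d_N^{p+1}=(N\Gamma/\delta)^p,\qquad1\le d_v\le d_N .
\end{equation}

We need some $C^\infty$ functions of one variable. Let $\chi$ vanish on
$(-\infty,0]$, equal one on $[1,\infty)$ and satisfy $0\le\chi'\le2$. Let
$\omega(t)=1-\chi(8t-1)$, which decreases from one to zero on
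$[\frac18,\frac14]$. Let $\phi$ satisfy $0\le\phi'\le1$, with $\phi(t)=t$ for
$|t|\le\frac12$ and $\phi'(t)=0$ for $|t|\ge\frac34$. For $S\subseteq\R$ and
$r>0$, let $b[S,r]$ be the indicator of the $2r$-neighbourhood of $S$, convolved
with a fixed smooth probability density rescaled to $[-r,r]$. It equals one within
distance $r$ of $S$ and zero at distance at least $3r$. Its $j$-th derivative is
$\cO(r^{-j})$ for $j\le p+1$, and its first derivative is bounded by $\kappa_0/r$
for some absolute $\kappa_0\ge1$. We set $\rho_v=r_v/(96\kappa_0)$.

Vectors of $\R^{N+1}$ are written $\xi=(\xi_0,\dots,\xi_N)$. A sequence of such
vectors $\xi^0,\dots,\xi^{N-1}$ is \emph{admissible} if $\xi^i_v=0$ whenever
$v\ge i$. To each admissible sequence we associate a function $F$. For $v<N$, let
$\theta_v=b[S_v,r_v]$, where
\[
S_v=(-\infty,0]\ \mbox{ if } m_v=1,\qquad
S_v=(-\infty,0]\cup\{\xi^i_v:i\in I_v\}\cup[\tfrac12,\infty)\ \mbox{ otherwise}.
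\]
For $v\le N$, let $\Theta_v(\xi)=1-\prod_{u\in\cC_v}\theta_u(\xi_u)$ if
$\cC_v\neq\emptyset$, and $\Theta_v=1$ otherwise. This function will switch
coordinate $v$ on. For $v<N$, let
\begin{gather*}
a_v(\xi)=\prod_{u\in\cP_v}\chi(8\xi_u-2),\qquad
\lambda_v(\xi)=\omega\Big(r_v\log\sum_{u\in\cF_v}e^{\chi(8\xi_u-1)/r_v}\Big),\\
A_v(\xi)=a_v(\xi)\,\phi\big(\xi_v+4\rho_v\Theta_v(\xi)\big),\qquad
Y_v=\{\xi^i_v:i\in I_v\}\cup\{A_v(\xi^i):i\in I_v\},\\
h_v(t)=-\int_0^t\chi(s/\rho_v-1)\,b[Y_v,4r_v](s)\,ds,\qquad
G_v=\lambda_v\,h_v(A_v),
\end{gather*}
where $a_v=1$ if $\cP_v=\emptyset$ and $\lambda_v=1$ if $\cF_v=\emptyset$. Note
that $0=\xi_v^v\in Y_v$, that $h_v$ vanishes on $(-\infty,\rho_v]$, and that
$-1\le h_v'\le0$. Finally, let $\eta=3/256$,
$A_N(\xi)=\xi_N+4\rho_N\Theta_N(\xi)$,
\[
H(t)=\frac14\int_t^\infty\chi(s/\rho_N-1)\,\omega(s-\tfrac14)\,ds,\qquad
\psi_v(t)=\int_t^0\chi(-s/\rho_v-1)\,ds,
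\]
and define the $C^\infty$ function
\begin{equation}\label{F}
F(\xi)=\omega(\xi_N)\Big(\eta+\sum_{v<N}G_v(\xi)\Big)+H(A_N(\xi))
+\sum_{v\le N}\psi_v(\xi_v).
\end{equation}

We record three estimates. Say that $v<N$ is \emph{live} at $\xi$ if $G_v$ does
not vanish identically near $\xi$. Let $v$, $v'$ and $u\in\cF_v\cap\cP_{v'}$ be as
in Lemma~\ref{l-nodes}(iv). If $\xi_u\le\frac14$, then $A_{v'}(\xi)=0$ and $v'$ is
not live. If $\xi_u>\frac14$, then $\lambda_v=0$ near $\xi$ and $v$ is not live.
So \emph{at most one node per level and epoch is live}. As $Y_v$ has at most
$2m_v$ elements, $|h_v|\le48m_vr_v$, and
\begin{equation}\label{live}
\sum_{v\ \rm live}m_vr_v\le\frac{EM\delta}{N\Gamma}\sum_{j=0}^J2^{(\nu-1)j}=\delta,
\qquad\sum_{v\ \rm live}|h_v(A_v)|\le48\delta=\frac{\eta}{256}.
\end{equation}
The gradient of a log-sum-exp is a probability vector, and
$\sum_{u\in\cC_v}r_v/r_u\le3$ by Lemma~\ref{l-nodes}(i). Writing
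$\partial_u=\partial/\partial\xi_u$, we deduce that
\begin{equation}\label{small}
\sum_u|\partial_u\lambda_v|\le256,\qquad
4\rho_v\sum_u|\partial_u\Theta_v|\le\tfrac18 .
\end{equation}
In both sums, the term of index $u$ vanishes unless $\xi_u\in[0,1]$.

\subsection{Properties of the function}

We first show that the derivatives at $\xi^i$ do not depend on later calls.

\begin{lemma}\label{l-causal}
Let $i<N$. Then $\Theta_N(\xi^i)=0$ and, near $\xi^i$,
\begin{equation}\label{local}
F(\xi)=\eta+H(0)+\sum_{v\le i}\big(G_v(\xi)+\psi_v(\xi_v)\big),
\end{equation}
which depends there on $\xi_0,\dots,\xi_i$ only. If two admissible sequences agree
up to index $i$, their functions differ by a constant near $\xi^i$. This constant
is zero if the sequences agree up to the end of the epoch of $i$.
\end{lemma}

\begin{proof}
Let $v>i$. If $v$ is odd, then $v-1\in\cP_v$ and $\xi^i_{v-1}=0$, so
$a_v(\xi^i)=0$. If $v$ is even and $u\in\cC_v$, then either $u\ge i$ and
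$\xi^i_u=0$, or $m_u>1$ and $i\in I_u$. In both cases $\xi^i_u\in S_u$, so
$\Theta_v(\xi^i)=0$. Thus $A_v(\xi^i)=0$ for all $v>i$. Since $h_v$, $H$, $\psi_v$
and $\omega$ are constant near zero, \eqref{local} follows. Coordinates $u>i$ enter
\eqref{local} only through $\chi(8\xi_u-1)$, which vanishes near $\xi^i$.

Now let $v\le i$. The functions $\lambda_v$ and $A_v$ are the same for both
sequences, because the lifetimes of the nodes of $\cC_v$ end at $v-1$. If the
sequences agree on $I_v$, then $h_v$ and $G_v$ are also the same. This is so for
all $v\le i$ when they agree up to the end of the epoch. Otherwise $i\in I_v$.
Then $A_v(\xi^i)\in Y_v$, so $h_v'(t)=-\chi(t/\rho_v-1)$ near $A_v(\xi^i)$ for both
sequences. Moreover every $u\in\cF_v$ has $u\ge v+m_v>i$, so $\lambda_v=1$ near
$\xi^i$ because $r_v\log J\le\frac18$. The two versions of $G_v$ therefore differ
by a constant near $\xi^i$.
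\end{proof}

The next lemma says that, wherever the last coordinate is not fully switched on,
another one provides descent.

\begin{lemma}\label{l-descent}
Suppose that $\xi_N\le\frac18$ and $\Theta_N(\xi)<1$. Then there is a node $v<N$
such that either $\psi_v'(\xi_v)=-1$, or, at $\xi$,
\begin{equation}\label{on}
\xi_v<\tfrac38,\qquad a_v=\lambda_v=1,\qquad
\phi'(\xi_v+4\rho_v\Theta_v)=1,\qquad h_v'(A_v)=-1 .
\end{equation}
\end{lemma}

\begin{proof}
Call $v$ \emph{reached} if $\xi_u\ge\frac38$ for all $u\in\cP_v$ and
$\xi_u\le\frac18$ for all $u\in\cF_v$. For $v<N$ this implies that
$a_v=\lambda_v=1$. Call $v<N$ \emph{exposed} if it is reached, $\xi_v<\frac38$ and
$\theta_v(\xi_v)>0$.

We claim that, if $v$ is reached, $\xi_v\le\frac18$ and $\Theta_v(\xi)<1$, then a
smaller node is exposed. Indeed $\cC_v\ne\emptyset$ and $\theta_u(\xi_u)>0$ for
all $u\in\cC_v$. For $u=v-1$ we have $S_u=(-\infty,0]$, so $\xi_u<3r_u<\frac38$.
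The smallest $u\in\cC_v$ with $\xi_u<\frac38$ thus exists. It is reached by
Lemma~\ref{l-nodes}(iii), and hence exposed.

The claim applies to $N$, so there is a smallest exposed node $v$. If
$\xi_v\le-2\rho_v$, then $\psi_v'(\xi_v)=-1$. Otherwise
$|\xi_v+4\rho_v\Theta_v|\le\frac12$, so $A_v=\xi_v+4\rho_v\Theta_v$ and only the
last part of \eqref{on} remains to be proved. If $A_v<2\rho_v$, then
$\xi_v\le\frac18$ and $\Theta_v<1$, and the claim contradicts the choice of $v$.
Hence $A_v\ge2\rho_v$. Since $\theta_v(\xi_v)>0$, $-2\rho_v<\xi_v<\frac38$ and
$0\in Y_v$, the number $\xi_v$ is within $3r_v$ of $Y_v$. Thus $A_v$ is within
$4r_v$ of $Y_v$, and $h_v'(A_v)=-1$.
\end{proof}

\begin{lemma}\label{l-star}
The function $F$ is nonnegative, vanishes at $\mathbf 1=(1,\dots,1)$ and is
star-convex about this point. For each $i<N$, $F(\xi^i)\ge\frac1{16}$ and
$\partial_vF(\xi^i)\le-\frac12$ for some node $v$.
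\end{lemma}

\begin{proof}
By \eqref{live}, $W=\eta+\sum_vG_v$ takes its values in $[0,\eta]$. All three
terms in \eqref{F} are therefore nonnegative, and they vanish at $\mathbf 1$. In
view of \eqref{star}, we must prove that $DF\ge F$, where
$D=\sum_u(\xi_u-1)\partial_u$.

For $v<N$, with $\phi$ and $\phi'$ evaluated at $\xi_v+4\rho_v\Theta_v$,
\begin{equation}\label{DA}
DA_v=\phi\,Da_v+a_v\,\phi'\,(\xi_v-1+4\rho_vD\Theta_v).
\end{equation}
Here $Da_v\le0$, $|4\rho_vD\Theta_v|\le\frac18$ by \eqref{small}, and $\phi'=0$
unless $\xi_v\le\frac34$. Where $h_v'(A_v)\ne0$ we also have $\phi>0$, and so
$DA_v\le0$. Every term of
\[
\Pi=\sum_{v\ \rm live}\lambda_v\,h_v'(A_v)\,DA_v
\]
is thus nonnegative. If $v$ satisfies \eqref{on}, it is live and its term is at
least $\frac58-\frac18=\frac12$. By \eqref{live} and \eqref{small},
$DW\ge\Pi-\eta$. We also have $D[\omega(\xi_N)]\ge0$. Finally $\psi_v$ is convex
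and vanishes on $[0,\infty)$, which gives $(t-1)\psi_v'(t)-\psi_v(t)\ge|\psi_v'(t)|$.
Altogether,
\begin{equation}\label{DF}
DF-F\ge\omega(\xi_N)(\Pi-2\eta)+\big(D[H(A_N)]-H(A_N)\big)
+\sum_{v\le N}|\psi_v'(\xi_v)| .
\end{equation}
Note that $-DA_N\ge\frac78-\xi_N\ge\frac78-A_N$.

Suppose first that $A_N\ge2\rho_N$, and let
$\gamma=-H'(A_N)=\frac14\omega(A_N-\frac14)$. As $\omega$ is nonincreasing,
$H(A_N)\le\gamma(\frac12-A_N)$, both sides being zero if $A_N\ge\frac12$. The
middle term in \eqref{DF} is therefore at least $\frac38\gamma\ge0$. If
$\omega(\xi_N)\ne0$, then $A_N\le\frac38$ and
$\frac38\gamma=\frac3{32}\ge2\eta$. Thus $DF\ge F$.

Suppose next that $A_N<2\rho_N$. Then $\xi_N\le\frac18$, $\omega(\xi_N)=1$, and
the middle term is at least $-\sup H\ge-\frac18$. If $\xi_N\le-2\rho_N$, then
$|\psi_N'(\xi_N)|=1$. Otherwise $\Theta_N<1$ and Lemma~\ref{l-descent} applies. In
both cases $DF-F\ge\frac12-2\eta-\frac18>0$.

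It remains to consider the points $\xi^i$. We have
$F(\xi^i)\ge H(0)\ge\frac14(\frac38-2\rho_N)\ge\frac1{16}$. By
Lemma~\ref{l-causal}, Lemma~\ref{l-descent} provides a node $v$ at $\xi^i$, and
\[
\partial_vF(\xi^i)=\psi_v'(\xi_v^i)+\sum_{u\ \rm live}
\big(h_u(A_u)\,\partial_v\lambda_u+\lambda_u\,h_u'(A_u)\,\partial_vA_u\big).
\]
The terms $h_u(A_u)\partial_v\lambda_u$ add up to at most $\eta$. Where
$h_u'(A_u)\ne0$, we have $\partial_vA_u\ge0$ unless $v\in\cC_u$. This happens only
for $u=v+m_v$, and then $\partial_vA_u\ge-\frac18$ by \eqref{small}. Finally
$\psi_v'\le0$, and either $\psi_v'$ or $\lambda_vh_v'(A_v)\partial_vA_v$ equals
$-1$. Hence $\partial_vF(\xi^i)\le-1+\frac18+\eta\le-\frac12$.
\end{proof}

\begin{lemma}\label{l-smooth}
There is a constant $\kappa_F$, depending only on $p$, such that
$|\nabla^{p+1}F(\xi)[\sigma]^{p+1}|\le\kappa_F$ for all $\xi$ and all $\sigma$
with $\sum_vd_v^2\sigma_v^2\le1$.
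\end{lemma}

\begin{proof}
Let $\cV_v=\{v\}\cup\cP_v\cup\cF_v\cup\cC_v$. Call a function $\Phi$
\emph{$v$-regular} if it depends only on the coordinates in $\cV_v$ and
\[
|\partial_{u_1}\cdots\partial_{u_j}\Phi|
=\cO\Big(r_v\prod_{l=1}^j\frac1{\max[r_v,r_{u_l}]}\Big)\qquad(1\le j\le p+1).
\]
By the chain and product rules, this property is preserved by adding two
functions, by multiplying two functions that are $\cO(1)$, and by composing with a
univariate function whose $j$-th derivative is $\cO(r_v^{1-j})$ for
$1\le j\le p+1$. The functions $\phi$, $\omega$, $h_v$ and (for $v=N$) $H$ are of
this last type.

By Lemma~\ref{l-nodes}(i), $r_u\le r_v$ on $\cP_v\cup\cF_v$ and $r_u\ge r_v$ on
$\cC_v$. The products defining $a_v$ and $\Theta_v$ have factors in $[0,1]$ that
depend on distinct variables. It follows that $\xi_v$, $a_v$ and $\rho_v\Theta_v$
are $v$-regular. The partial derivatives $\pi_u$ of
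$t\mapsto r_v\log\sum_ue^{t_u/r_v}$ lie in $[0,1]$ and satisfy
$\partial\pi_u/\partial t_{u'}=\pi_u(1_{u=u'}-\pi_{u'})/r_v$. Its partial
derivatives of order $j$ are thus $\cO(r_v^{1-j})$, and $\lambda_v$ is $v$-regular.
Consequently $G_v$ is $v$-regular and $H(A_N)$ is $N$-regular.

Set $s_u=d_u|\sigma_u|$, $K_{uv}=2^{-|\ell_u-\ell_v|/(2p+2)}$ and
$Z_v=\sum_{u\in\cV_v}K_{uv}s_u$. Since
\[
\frac{r_v^{1/(p+1)}}{d_u\max[r_u,r_v]}
\le\Big(\frac{\min[r_u,r_v]}{\max[r_u,r_v]}\Big)^{1/(p+1)}\le K_{uv},
\]
every $v$-regular function satisfies, for $1\le j\le p+1$,
\begin{equation}\label{reg}
|\nabla^j\Phi[\sigma]^j|=\cO\big(r_v^{1-j/(p+1)}Z_v^j\big)=\cO(r_v+Z_v^{p+1}).
\end{equation}
The set $\cV_v$ has at most two nodes per level, so the Cauchy--Schwarz inequality
gives $Z_v^2=\cO(\sum_{u\in\cV_v}K_{uv}s_u^2)$. In particular $Z_N=\cO(1)$. A given
$u$ belongs to $\cV_v$ only if $v$ is in the epoch of $u$ or in the next one, hence
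for at most two live nodes $v$ per level. Thus
$\sum_{v\ \rm live}Z_v^2=\cO(\sum_us_u^2)=\cO(1)$, and so
$\sum_{v\ \rm live}Z_v^{p+1}=\cO(1)$.

By \eqref{live} and \eqref{reg}, the derivatives of orders $1$ to $p+1$ of
$\sum_vG_v$ and of $H(A_N)$ along $\sigma$ are $\cO(1)$. The same holds for
$\omega(\xi_N)$ because $d_N\ge1$. The product rule then bounds the contribution
of the first two terms in \eqref{F}. The third contributes
$\cO(\sum_vr_v^{-p}|\sigma_v|^{p+1})=\cO(\sum_vs_v^{p+1})=\cO(1)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{t-lower}
For each $p\ge1$ there is a constant $c_p>0$ with the following property. Let
$k\ge1$, $0\le q\le k$ and $n\ge8k+9$. For every $(k,q)$-algorithm, there is a
$C^\infty$ function on $\R^n$ satisfying AS.1--AS.3 such that
\[
f(x)-f_*\ge\frac{c_p\,LR^{p+1}}{\mu\,k^p(q+1)^{(p+1)/2}}
\qquad\mbox{and}\qquad
\|g(x)\|\ge\frac{c_p\,LR^{p}}{\mu\,k^p(q+1)^{p/2}}
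\]
at the output of the algorithm and at every point where it makes a call. Here
$\mu=1$ if $p\ge2$, and $\mu=\big(\log_2\frac{4(k+1)}{q+1}\big)^2$ if $p=1$. This
remains true if each call returns the derivatives of all positive orders.
\end{theorem}

\begin{proof}
We treat the output as a $(k+1)$-st call, without value. Let $E=2(q+1)$, and let
$M=2^J$ be the smallest power of two that is at least $\max[2,(k+1)/(q+1)]$. Then
$M\le2(k+1)/(q+1)$, $N\le4(k+1)$ and $n\ge2N+1$. For orthonormal vectors
$e_0,\dots,e_N$ and an admissible sequence, both to be chosen, set
\[
f(x)=\frac{L}{\kappa_F}\Big(\frac R{R_0}\Big)^{p+1}F(\xi(x)),\qquad
\xi_v(x)=\frac{R_0\,e_v^T(x-x_0)}{R\,d_v}.
\]
The norm of a symmetric multilinear form on a Euclidean space is attained on the
diagonal, so Lemma~\ref{l-smooth} gives AS.2. Lemma~\ref{l-star} gives AS.3 with
$f_*=0$ and $x_*=x_0+(R/R_0)\sum_vd_ve_v$, for which $\|x_*-x_0\|=R$.

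We run the algorithm and build a list of points $x^0,x^1,\dots$. The point of each
call is appended to the list. For a value call, we append further copies of it
until the length of the list is a multiple of $M$. The length never exceeds
$k+1+qM\le N$. Whenever a point $x^i$ is appended, we choose a unit vector $e_i$
orthogonal to $e_0,\dots,e_{i-1}$ and to $x^0-x_0,\dots,x^i-x_0$. Then
$\xi^i=\xi(x^i)$ is already determined, since its components of index $v\ge i$ are
zero whatever the later choices.

Once the list has been updated, we answer a call at $x^i$ using the function $F$
of the current sequence completed by zero vectors. This is possible because, near
$\xi^i$, only $e_0,\dots,e_i$ are involved (Lemma~\ref{l-causal}). When the
algorithm stops, we extend the list to length $N$ by repeating its last point, and
choose a unit vector $e_N$ orthogonal to all previous $e_v$ and all $x^i-x_0$. This
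fixes $f$. By Lemma~\ref{l-causal}, every derivative and every value returned is
that of $f$, so we have simulated the algorithm on $f$.

At each listed point, Lemma~\ref{l-star} and $d_v\le d_N$ give
\[
f(x)-f_*\ge\frac{LR^{p+1}}{16\kappa_FR_0^{p+1}},\qquad
\|g(x)\|\ge\frac{LR^p}{2\kappa_FR_0^p\,d_N}.
\]
By \eqref{radius}, $R_0^{p+1}\le(2E\Gamma)^{(p+1)/2}(N\Gamma/\delta)^p$ and
$R_0^p\,d_N\le(2E\Gamma)^{p/2}(N\Gamma/\delta)^p$. The result follows from
$E=2(q+1)$ and $N\le8k$, since $\Gamma\le13$ if $p\ge2$ and
$\Gamma^2=(J+1)^2\le\mu$ if $p=1$.
\end{proof}

\noindent Theorems~\ref{t-upper} and \ref{t-lower} together establish \eqref{law}.
We add some remarks.
\begin{enumerate}
\item Ignoring logarithms, the optimal orders for $f(x)-f_*$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $q=0$ & $q=k^\alpha$, $0<\alpha<1$ & $q=k$\\
\hline
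$p=1$ & $k^{-1}$ & $k^{-1-\alpha}$ & $k^{-2}$\\
$p=2$ & $k^{-2}$ & $k^{-2-3\alpha/2}$ & $k^{-7/2}$\\
any $p$ & $k^{-p}$ & $k^{-p-(p+1)\alpha/2}$ & $k^{-(3p+1)/2}$\\
\hline
\end{tabular}
\end{center}
The top right entry is the result of \cite{HSS}, and the lower bounds in the last
column already hold for convex functions \cite{NY,ASS}. The upper bounds in the
first column are those of the classical unaccelerated methods \cite{NP,DN}.
\item For $p=1$, accuracy $\epsilon$ is attainable with $k$ gradients and $q\le k$
values exactly when $k(q+1)$ exceeds $LR^2/\epsilon$, up to logarithms. For every
$p$, reaching the order of the convex case requires function values at a fraction
of the calls that is at least an inverse power of $\log k$.
\item The case $q=0$ of Theorem~\ref{t-lower} applies to all methods of
\cite{GJT}, including those using exact Hessians.
\item By Lemma~\ref{l-causal}, Theorem~\ref{t-lower} is unchanged if a value call
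returns the values at \emph{all} points called so far. The limiting resource is
thus the number of occasions on which the objective is consulted.
\item The restriction to deterministic algorithms is necessary. For $p=1$, the
randomized method of \cite{WW} attains the order $k^{-2}$ with any fixed
probability less than one, without function values.
\end{enumerate}

\section{Conclusions}

We have determined, up to logarithmic factors, the deterministic evaluation
complexity of smooth star-convex minimization for every order of smoothness and
every pair of budgets $q\le k$. Function values do not affect the
dimension-independent order of first-order methods on convex problems or on
general nonconvex ones. On this intermediate class, \emph{$q$ values improve the
best attainable accuracy by a factor of about $q^{(p+1)/2}$}, and a trust-region
method testing its steps in blocks obtains all of this improvement.

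The exact powers of the logarithms remain undetermined. The method \textsf{ATR}
also requires $L$ and $R$ and solves its subproblems exactly, and we have not
tested it numerically. Removing these requirements, and finding the analogue of
\eqref{law} when the function values are noisy, are natural next steps.

\end{document}
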